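# Sentinel Frank-Wolfe: $d/\epsilon$ Bits Are Necessary and Sufficient for Non-Convex Optimization on the High-Dimensional $\ell_1$ Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must a few machines exchange to find a stationary point under an $\ell_1$ constraint? Quantized Frank-Wolfe and its successors send about $d/\epsilon^2$ bits to reach Frank-Wolfe gap $\epsilon$ in dimension $d$. We show that for non-convex functions that are smooth in the $\ell_1$ norm, the answer in high dimension is $d/\epsilon$, up to logarithmic factors. The lower bound holds for every randomized interactive protocol. The upper bound is attained by a projection-free method that keeps the gradient steady on a small random set of vertices, which makes the whole gradient cheap to track. If the functions are also $L$-smooth in the Euclidean norm, the complexity in high dimension is $\tilde\Theta(d+\min\{d/\epsilon,\,L^2/\epsilon^3\})$ for every $L\ge1$.

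## 1 Introduction

The Frank-Wolfe (FW) method reaches an $\epsilon$-stationary point of a smooth constrained problem in $O(1/\epsilon^2)$ iterations (Lacoste-Julien, 2016). When the objective is spread over $M$ workers, each iteration needs a gradient from each of them. Zhang et al. (2019) showed with Quantized Frank-Wolfe (QFW) that, for finite sums, logarithmically many bits per coordinate preserve this rate. The total cost is $\tilde O(Md/\epsilon^2)$ bits. The compressed FW methods of Nazykov et al. (2024) save a factor that grows with $M$, but for a fixed number of workers their bounds remain of order $d/\epsilon^2$. On the $\ell_1$ ball, which is the constraint used in the QFW experiments, an iteration thus spends $d$ bits to choose one of $2d$ vertices.

Earlier lower bounds do not tell us whether this is necessary. Those of Carmon et al. (2020), and of Buzaglo and Kornowski (2026) for the FW gap, count oracle calls. Huang et al. (2022) restrict the form of the algorithm and of its messages. Alistarh and Korhonen (2020) allow arbitrary protocols, but treat convex problems, and their bound is logarithmic in $1/\epsilon$. Bellet et al. (2015) study convex problems in which the atoms, rather than the summands, are distributed. Closest in technique are the communication lower bounds for local search (Babichenko et al., 2019) and potential games (Babichenko and Rubinstein, 2020). These do not give a joint rate in dimension and accuracy for smooth optimization.

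We study the problem
$$\min_{x\in\mathcal K} f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad \mathcal K=\{x\in\mathbb R^d:\|x\|_1\le1\},$$
where worker $m$ knows $f_m$. With probability at least $2/3$, the master must output $x\in\mathcal K$ whose gap $\mathcal G(x)=\max_{v\in\mathcal K}\langle\nabla f(x),x-v\rangle$ is at most $\epsilon$. The parties share randomness, local computation is free, and the cost is the worst-case total number of bits. We write $\|\cdot\|$ for the Euclidean norm, and $\tilde O$ hides factors polylogarithmic in $d$ and $1/\epsilon$.

**Assumption 1.** On $\mathcal K$, each $f_m$ satisfies $|f_m|\le1$, $\|\nabla f_m\|_\infty\le1$ and $\|\nabla f_m(x)-\nabla f_m(x')\|_\infty\le\|x-x'\|_1$.

**Assumption 2.** On $\mathcal K$, each $f_m$ satisfies $\|\nabla f_m(x)-\nabla f_m(x')\|\le L\|x-x'\|$, where $L\ge1$.

For $L=1$, this is the non-convex finite-sum class of Zhang et al. with unit constants. For $L\ge d$, Assumption 2 adds nothing. Large $L$ is common: a smooth loss applied to features in $[0,1]^d$ meets Assumption 1 up to constants, while $L$ can be of order $d$. Assumption 1 alone gives the $O(1/\epsilon^2)$ iteration bound.

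**Our contributions:** For a fixed number of workers, we determine the bit complexity in high dimension up to logarithmic factors (Table 1). Specifically, (i) we propose Sentinel Frank-Wolfe, which under Assumption 1 saves a factor $1/\epsilon$ over QFW when $d\ge\epsilon^{-5}$, and a factor $1/\sqrt\epsilon$ already when $d\ge1/\epsilon$; (ii) we show that simple lazy updates suffice when $L$ is small; (iii) we prove a lower bound for arbitrary protocols that matches both methods.

*Table 1: Total bits needed to reach gap $\epsilon$.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| FW with quantized gradients | $\tilde O(Md/\epsilon^2)$ | |
| any $L$, and $d\ge1/\epsilon$ | $\tilde O(Md/\epsilon^{3/2})$ | $\Omega(d+\min\{d/\epsilon,L^2/\epsilon^3\})$ |
| $L\ge\epsilon\sqrt d$ and $d\ge\epsilon^{-5}$ | $\tilde O(Md/\epsilon)$ | $\Omega(d/\epsilon)$ |
| $L\le\epsilon\sqrt d$ | $\tilde O(M(d+L^2/\epsilon^3))$ | $\Omega(d+L^2/\epsilon^3)$ |

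## 2 Gradient Tracking Schemes

Let $V=\{\pm e_1,\dots,\pm e_d\}$ be the vertex set. The *slope* toward $v\in V$ is $u_v(x)=\langle\nabla f(x),v-x\rangle$, so $\mathcal G(x)=-\min_v u_v(x)$. Each slope is an average of numbers known to the workers, and it is $3$-Lipschitz in the $\ell_1$ norm.

Large slopes are needed only to constant relative accuracy. We therefore set $\Lambda(a)=\operatorname{sgn}(a)\ln(1+|a|/\epsilon)$ and measure change by
$$\rho(a,b)=\min\{1,|\Lambda(a)-\Lambda(b)|\},\qquad D(x,x')^2=\frac1{2d}\sum_{v\in V}\rho\big(u_v(x),u_v(x')\big)^2 .$$

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and call $p(t)=t-2^{\nu(t)}$ the *parent* of $t$. Our tracking scheme copies its estimates from the parent time and refreshes only the slopes that have changed. Combining dyadic time scales with heavy-hitter sketches in this way is an idea from fast interior-point methods (e.g., van den Brand et al., 2020).

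**Lemma 1.** *Let $x^1,\dots,x^T\in\mathcal K$ be public and possibly chosen adaptively, with $T\le\mathrm{poly}(d/\epsilon)$. With probability at least $0.99$, the tracking scheme produces at every time $t$ public estimates satisfying*
$$|\hat u^t_v-u_v(x^t)|\le\tfrac12(|\hat u_v^t|+\epsilon)\quad\text{for all }v\in V,\tag{1}$$
*at a cost of $\tilde O(Md)$ bits if $p(t)=0$, and $\tilde O\big(M+Md\,D(x^t,x^{p(t)})^2\big)$ bits otherwise.*

It remains to steer the iterates so that $D$ stays small. For a list of vertices $v_1,\dots,v_n$, which we call *sentinels*, define $D_n$ like $D$ but with the average taken over the list.

**Lemma 2.** *Draw $n=\lceil C\epsilon^{-4}\ln^2(2d)\rceil$ sentinels independently and uniformly from $V$, where $C$ is a large absolute constant. With probability at least $0.99$,*
$$D(x,x')^2\le4D_n(x,x')^2+72\epsilon\quad\text{for all }x,x'\in\mathcal K.\tag{2}$$

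The bound is uniform, so it applies to points that were chosen to make $D_n$ small. It holds because $\ell_1$-smoothness forces the set of gradients to have small metric entropy, a property related to the low-complexity gradients of Chatterjee and Dembo (2016).

## 3 Communication-Efficient Optimization

Our method represents its iterate as $x=\sum_iw_iv_i+(1-\sum_iw_i)\bar x$, where $w_i>0$, $\sum_iw_i\le1$ and $\bar x\in\mathcal K$. Set
$$H=2+\epsilon\ln n,\qquad T=\lfloor8H/\epsilon^2\rfloor+1,\qquad \ell=\lceil\log_2T\rceil+1.$$
The method keeps anchors $z_0,\dots,z_{\ell-1}\in\mathbb R^n$, one for each time scale. With $h(a)=\sqrt{1+a^2}-1$, it decreases the potential
$$\Psi=f(x)+\frac\epsilon n\sum_{i=1}^n\Big[-\ln w_i+\frac1{2\ell}\sum_{k=0}^{\ell-1}h(\ln w_i-z_{k,i})\Big].\tag{3}$$
Define
$$\lambda_i=1-\frac1{2\ell}\sum_kh'(\ln w_i-z_{k,i})\in[\tfrac12,\tfrac32],\qquad\bar\lambda=\frac1n\sum_i\lambda_i,\qquad b_i=\frac{\epsilon\lambda_i}{nw_i}-\epsilon\bar\lambda .$$
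The derivative of $\Psi$ along a step toward sentinel $i$ is $u_{v_i}(x)-b_i$. Let $\bar w_i=\min\{w_i,1/n\}$. The *residual* $r_i$ is the number $(n\bar w_i/\epsilon)(u_{v_i}(x)-b_i)$ clipped to $[-1,1]$.

When the residuals are small, the slopes of the sentinels are tied to their weights. A change in slope then requires a change in weight, and this lowers $\Psi$ when an anchor is reset. Changing a constant fraction of the slopes by a constant factor uses up about $\epsilon$ of potential, so it can happen only about $1/\epsilon$ times.

**Algorithm 1: Sentinel Frank-Wolfe**

**Input:** sentinels $v_1,\dots,v_n$ with $n\ge1/\epsilon$, and a parameter $J\ge1$.

Initialize $w_i=1/n$, $x=\frac1n\sum_iv_i$, and $z_k=\ln w$ for all $k$. For $t=1,\dots,T$:

1. *Balance.* Repeat the following. With probability $1/(J+1)$, go to Step 2. Otherwise draw $i\in[n]$ uniformly. The workers report their slopes toward $v_i$ to accuracy $\epsilon^2/4$. The master broadcasts a number $\tilde r$ between $0$ and $r_i$ with $|\tilde r-r_i|\le\epsilon$, obtained by shrinking and rounding its estimate toward zero. With $\eta=-\bar w_i\tilde r/16$, set $x\leftarrow x+\eta(v_i-x)$ and $w\leftarrow w+\eta(e_i-w)$.
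2. *Track.* Set $x^t=x$ and compute $\hat u^t$ by Lemma 1.
3. *Reset.* Set $z_k\leftarrow\ln w$ for all $k\le\nu(t)$.
4. *FW step.* Let $v$ minimize $\hat u^t_v$. If $\hat u^t_v\ge-7\epsilon$, output $x$ and stop. Otherwise, with $\eta=\epsilon/4$, set $x\leftarrow x+\eta(v-x)$ and $w\leftarrow(1-\eta)w$.

**Theorem 1 ($\ell_1$-smooth).** *Under Assumption 1 and for $\epsilon\le1/2$, Algorithm 1 outputs a point with $\mathcal G(x)\le11\epsilon$ with probability at least $2/3$, within the following budgets.*

*(i) With the sentinels of Lemma 2 and $J=n$: $\tilde O(M(d/\epsilon+\epsilon^{-6}))$ bits.*

*(ii) If $d\ge1/\epsilon$, with all $2d$ vertices as sentinels and $J=\lceil d\sqrt\epsilon\rceil$: $\tilde O(Md/\epsilon^{3/2})$ bits.*

Theorem 1 shows that in high dimension an average FW iteration needs only $\tilde O(\epsilon d)$ bits per worker. The price is more rounds and more local computation, since each iteration makes $J$ balancing steps in expectation. When $L$ is small, the local gradients already move slowly and sentinels are unnecessary.

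**Theorem 2 (Euclidean smooth).** *Under Assumptions 1 and 2, a deterministic FW method reaches gap $\epsilon$ in $O(1/\epsilon^2)$ rounds with $\tilde O(M(d+L^2/\epsilon^3))$ bits.*

## 4 Communication Lower Bound

The next result holds even if every message is seen by all parties and is counted only once.

**Theorem 3 (Lower bound).** *There is an absolute constant $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$, $d\ge1/\epsilon$, $L\ge1$ and $M\ge2$, every protocol that reaches gap $\epsilon$ with probability at least $2/3$ under Assumptions 1 and 2 sends*
$$\Omega\big(d+\min\{d/\epsilon,\ L^2/\epsilon^3\}\big)\ \text{bits}.$$

The hard function has a valley with $\Theta(1/\epsilon)$ segments, and all its approximate stationary points lie at the far end. Each possible segment is present only if two privately held sets intersect. The sets live in a universe of size $\Theta(\min\{d,L^2/\epsilon^2\})$, and all segments reuse a constant number of coordinate blocks of that size. This reuse lets the two factors multiply without increasing the dimension.

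Hiding a path in a potential function goes back to Vavasis (1993) and Hubáček and Yogev (2017). Babichenko et al. (2019) and Babichenko and Rubinstein (2020) use auxiliary variables to reveal distributed information along such a path. Our reduction from set disjointness adapts the random self-reduction argument of Göös and Pitassi (2014).

Applying Theorem 1 with $\epsilon/11$ and combining the three theorems gives the following.

**Corollary 1.** *For fixed $M\ge2$, $\epsilon\le\epsilon_0$ and $d\ge\min\{\epsilon^{-5},L^2/\epsilon^2\}$, the bit complexity is $\tilde\Theta(d+\min\{d/\epsilon,L^2/\epsilon^3\})$.*

For the class of Zhang et al. with unit constants, this is $\tilde\Theta(d+\epsilon^{-3})$ whenever $d\ge\epsilon^{-2}$.

## 5 Conclusion

On the high-dimensional $\ell_1$ ball, the $d/\epsilon^2$ cost of quantized FW for $\ell_1$-smooth functions can be reduced by a factor $1/\epsilon$, and up to logarithms no protocol does better. Our bounds leave open the optimal dependence on $M$, and the complexity in dimensions below the threshold of Corollary 1.

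## Appendix A. Proof of Lemma 1

We have $1/\Lambda'(a)=|a|+\epsilon=\epsilon e^{|\Lambda(a)|}$. Hence $\rho(a,b)\le|a-b|/\epsilon$, and
$$\frac13\min\Big\{1,\frac{|a-b|}{|b|+\epsilon}\Big\}\le\rho(a,b)\le\frac{2|a-b|}{|b|+\epsilon}.\tag{4}$$
For the left inequality, if $\rho(a,b)<1$ then $1/\Lambda'\le e(|b|+\epsilon)$ between $a$ and $b$. For the right one, if $|a-b|\le(|b|+\epsilon)/2$ then $1/\Lambda'\ge(|b|+\epsilon)/2$ there. The other cases are immediate.

Let $\ell=\lceil\log_2T\rceil+1$. To *refresh* $v$ is to compute $u_v(x^t)$ to accuracy $\epsilon/4$ and broadcast it. If $p=p(t)$ is zero, refresh every vertex. Otherwise consider
$$\Delta_v=\frac{4\ell\,(u_v(x^t)-u_v(x^p))}{|\hat u^p_v|+\epsilon}.$$
The vector $\Delta$ is an average of vectors known to the workers. We refresh a set containing every $v$ with $|\Delta_v|\ge1$, and put $\hat u^t_v=\hat u^p_v$ elsewhere. Each copy adds at most $(|\hat u_v|+\epsilon)/(4\ell)$ to the error, and a chain of parents has length at most $\ell$. This proves (1).

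To find the set, place $V$ at the leaves of a balanced binary tree. For a subtree $S$, the sketch of Alon et al. (1999) estimates $\sum_{v\in S}\Delta_v^2$ within a factor $1\pm\frac14$, with failure probability $\delta$, from $O(\log(1/\delta))$ random signed sums. The workers send their shares of these sums with $\tilde O(1)$ bits each, which keeps the rounding error in the estimate below $0.01$. Take $\delta=1/(400dT)$, so that all estimates are accurate with probability at least $0.99$.

Starting from the root, *open* a subtree if its estimate is at least $1/2$, and then test its children. Refresh the opened leaves. Every $v$ with $|\Delta_v|\ge1$ is reached. Every opened subtree has $\sum_{v\in S}\min\{1,\Delta_v^2\}\ge1/4$. The cost is therefore $\tilde O(M(1+\sum_v\min\{1,\Delta_v^2\}))$.

Finally, (1) gives $|u_v(x^p)|+\epsilon\le\frac32(|\hat u_v^p|+\epsilon)$. By (4), $\sum_v\min\{1,\Delta_v^2\}=O(\ell^2d\,D(x^t,x^p)^2)$. ∎

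## Appendix B. Proof of Lemma 2

We use Maurey's empirical method. Fix $x\in\mathcal K$, and let $\hat x$ be the average of $k$ independent random vertices with mean $x$. Replacing $k$ copies of $x$ by these vertices one at a time gives a martingale in $\mathcal K$ with increments of $\ell_1$ norm at most $2/k$. So every $g$ that is $1$-smooth in the $\ell_1$ norm satisfies
$$|\mathbb Eg(\hat x)-g(x)|\le k\cdot\tfrac12(2/k)^2=2/k.$$
Apply this to $f$ and to $y\mapsto f((1-\gamma)y+\gamma v)$, where $\gamma=k^{-1/2}$. For every $y\in\mathcal K$, the slope $u_v(y)$ is within $2\gamma$ of $[f((1-\gamma)y+\gamma v)-f(y)]/\gamma$. Thus
$$|\mathbb Eu_v(\hat x)-u_v(x)|\le4\gamma+\frac4{k\gamma}=\frac8{\sqrt k}.$$

Changing one sampled vertex changes $u_v(\hat x)$ by at most $6/k$. By McDiarmid's inequality and a union bound over $V$, some outcome has $\max_v|u_v(\hat x)-u_v(x)|=O(\sqrt{\ln(2d)/k})$. Choose $k=O(\epsilon^{-3}\ln(2d))$ so that this is at most $\epsilon^{3/2}$. The averages of $k$ vertices then form a $\sqrt\epsilon$-net of size at most $(2d)^k$ for both pseudometrics $D$ and $D_n$.

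For a pair of net points with $D^2\ge\epsilon$, the Chernoff bound gives $\Pr[D_n^2<D^2/2]\le e^{-n\epsilon/8}$. By the choice of $n$, with probability at least $0.99$ all net pairs satisfy $D^2\le2D_n^2+\epsilon$. The triangle inequality then gives $D\le\sqrt2D_n+6\sqrt\epsilon$ for all pairs, which implies (2). ∎

## Appendix C. Proof of Theorem 1

Fix sentinels satisfying (2). In case (ii), (2) is automatic because $D_n=D$. We analyze the run up to the first inaccurate sketch, if there is one. Both kinds of step preserve the representation of $x$, since a balancing step has $|\eta|\le w_i/16$. In particular $x\in\mathcal K$.

Initially $\Psi\le1+\epsilon\ln n$, and always $\Psi\ge-1$. We show that no step increases $\Psi$, so the decreases sum to at most $H$. A superscript $t$ denotes a value during Step 2 of iteration $t$, and $w^0$ is the initial weight vector.

**FW steps.** If the algorithm stops, (1) gives $\mathcal G(x)\le11\epsilon$. Otherwise (1) gives $u_v(x)\le-3\epsilon$. The bracket in (3) is $\frac32$-Lipschitz in $\ln w_i$, and $-\ln(1-\eta)\le4\eta/3$. So $\Psi$ changes by at most
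$$-3\epsilon\eta+2\eta^2+2\epsilon\eta=-\epsilon^2/8.$$
The algorithm therefore stops within $T$ iterations.

**Balancing steps.** Along a step toward sentinel $i$, view $\xi_j=\ln w_j$ as a function of $\eta$. Then $|\xi_j'|\le2$ for $j\ne i$, $|\xi_i'|\le2/w_i$, and $\xi_j''=-(\xi_j')^2$ for all $j$. As a function of $\xi_j$, the bracket has first derivative $-\lambda_j$ and second derivative in $[0,\frac12]$. The regularizer in (3) thus has derivative $-b_i$ at $\eta=0$, and second derivative at most $8\epsilon+8\epsilon/(nw_i^2)$. Hence $\Psi$ changes by at most
$$\eta(u_{v_i}-b_i)+4\eta^2\Big(1+\frac\epsilon{nw_i^2}\Big)\le-\frac{\epsilon\tilde r^2}{16n}+\frac{\tilde r^2}{64}\Big(\frac1{n^2}+\frac\epsilon n\Big)\le-\frac{\epsilon\tilde r^2}{32n}.$$

Let $E=\frac1n\sum_ir_i^2$, and let $G\ge0$ be the expected decrease of $\Psi$ in one balancing step from the current state. Since $r_i^2\le2\tilde r^2+2\epsilon^2$, we have $E\le2\epsilon^2+64nG/\epsilon$.

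At each coin toss in Step 1, continuing is $J$ times as likely as leaving, independently of the past. The sum of $G$ over tosses that continue has expectation at most $H$. So the sum over tosses that leave has expectation at most $H/J$. Therefore
$$\mathbb E\sum_tE^t\le2\epsilon^2T+\frac{64nH}{J\epsilon}.\tag{5}$$

**Resets.** During Steps 1 and 2 of iteration $t$, we have $z_k=\ln w^a$, where $a$ is the largest multiple of $2^k$ less than $t$. Put
$$\delta_{t,i}=\max_{k\le\nu(t)}\min\{1,|\ln w_i^t-\ln w_i^{t-2^k}|\},\qquad Q^t=\frac1n\sum_i\delta_{t,i}^2 .$$
Since $h(a)\ge\frac13\min\{1,a^2\}$, Step 3 lowers $\Psi$ by at least $\epsilon Q^t/(6\ell)$. Hence
$$\sum_tQ^t\le6\ell H/\epsilon.\tag{6}$$

**Movement of the slopes.** Let $p=p(t)>0$, so that $\nu(p)>\nu(t)$ and $\min\{1,|\ln w_i^t-\ln w_i^p|\}\le\delta_{t,i}$. We compare the terms $h'(\ln w_i-z_{k,i})$ at times $t$ and $p$, using $|h'(a)|\le\min\{1,|a|\}$ and $0\le h''\le1$.

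- If $k>\nu(p)$, the anchor is the same at both times. The terms differ by at most $2\delta_{t,i}$.
- If $k\le\nu(p)$, the anchors date from times $t-2^{\min\{k,\nu(t)\}}$ and $p-2^k$. The terms have absolute values at most $\delta_{t,i}$ and $\delta_{p,i}$.

So $|\lambda_i^t-\lambda_i^p|\le\delta_{t,i}+\delta_{p,i}$.

Write $b_i=s_i-c$, with $s_i=\epsilon\lambda_i/(nw_i)$ and $c=\epsilon\bar\lambda$. Since $s_i\le|b_i|+\frac32\epsilon$, the function $\Lambda(s_i-c)$ is $\frac32$-Lipschitz in $\ln s_i$. It is also $\frac1\epsilon$-Lipschitz in $c$. Consequently
$$\rho(b_i^t,b_i^p)\le\tfrac32\delta_{t,i}+3|\lambda_i^t-\lambda_i^p|+|\bar\lambda^t-\bar\lambda^p|.$$

If $|r_i|<1$, then $|u_{v_i}-b_i|=|r_i|\max\{\epsilon/(nw_i),\epsilon\}\le3|r_i|(|b_i|+\epsilon)$. By (4), $\rho(u_{v_i},b_i)\le6|r_i|$, and this also holds when $|r_i|=1$. The triangle inequality now yields
$$D_n(x^t,x^p)^2=O(E^t+E^p+Q^t+Q^p).$$
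Each time is the parent of at most $\ell$ others. By (2), (5) and (6),
$$\mathbb E\sum_{t:\,p(t)>0}D(x^t,x^{p(t)})^2=\tilde O\Big(\frac1\epsilon+\frac n{J\epsilon}\Big).$$

**Cost.** There are at most $JT$ balancing steps in expectation, and at most $\ell$ times with $p(t)=0$. By Lemma 1, the expected cost is
$$\tilde O\Big(M\Big(\frac J{\epsilon^2}+\frac d\epsilon+\frac{dn}{J\epsilon}\Big)\Big).$$
Abort when the cost exceeds ten times this bound. The total failure probability is at most $0.01+0.01+0.1<1/3$. Substituting the two choices of $(n,J)$ proves the theorem. ∎

## Appendix D. Proof of Theorem 2

Start at $x^1=0$ and run only Step 4 of Algorithm 1, with $H=2$ in the definitions of $T$ and $\ell$. The master keeps an estimate of each local gradient. If $p(t)=0$, worker $m$ sends all coordinates to accuracy $\epsilon/4$. Otherwise it sends only the coordinates in which $\nabla f_m(x^t)$ and $\nabla f_m(x^{p(t)})$ differ by more than $\epsilon/(4\ell)$, and the master copies the rest from time $p(t)$.

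The estimates have $\ell_\infty$ error at most $\epsilon/2$, so the resulting slopes have error at most $\epsilon$. Each step lowers $f$ by at least $\epsilon^2/8$, and the method stops within $T=O(1/\epsilon^2)$ rounds at gap at most $8\epsilon$. The master broadcasts only the chosen vertex.

We have $\|x^t-x^{p(t)}\|\le\min\{2,\epsilon2^{\nu(t)}\}$, and at most $T/2^k$ times have $\nu(t)=k$. By Assumption 2, each worker sends at most
$$d\ell+\sum_k\frac T{2^k}\cdot\frac{16\ell^2L^2}{\epsilon^2}\min\{4,\epsilon^24^k\}=\tilde O(d+L^2/\epsilon^3)$$
coordinates. Rescaling $\epsilon$ completes the proof. ∎

## Appendix E. The Hard Functions

In Appendices E and F, all implicit constants are absolute and $P$ is a sufficiently large integer.

**Paths.** Let $\kappa=\lceil\log_2(1000P^3)\rceil$. A *string* $\omega$ consists of bits $\omega_5,\dots,\omega_{P+3}$, extended by $\omega_t=0$ for $t\le4$. For $2\le t\le P+3$, its *node* in layer $t$ is $a_t=(t,\omega_{t-\kappa+1},\dots,\omega_t)$. Set $a_t=a_2$ for $t<2$. We call $a_{P-1},\dots,a_{P+3}$ the *final nodes* of $\omega$. Over all strings there are $O(P^4)$ nodes, each with at most two successors and two predecessors.

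Assign to each node $a$ a nonnegative unit vector $\mathbf a\in\mathbb R^{d_0}$ with $500$ nonzero entries, where $d_0\le10^4P$. We require that distinct nodes have inner product at most $1/100$, and that nodes whose layers differ modulo $10$ are orthogonal. To achieve this, take a prime field of size between $P$ and $2P$ and give each node its own polynomial of degree at most $4$. Let $\mathbf a$ be the normalized indicator of the graph of this polynomial over $500$ fixed points, placed in one of ten coordinate blocks according to the layer modulo $10$.

**The curve.** Let $\beta(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $\beta(s)=0$ otherwise. For $s\in I=(-3,P+2)$, let $\gamma(s)$ be the unit vector in the direction of $\sum_t\beta(s-t)\mathbf a_t$. Choose a smooth $R$, with derivatives bounded independently of $P$, such that $R(s)=s$ for $s\le5$, $1/P\le R'\le1$, and $R'=1/P$ for $s\ge6$. Then $R<7$ on $I$. Put
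$$\Gamma(s)=R(s)\gamma(s).$$
Thus $\Gamma(s)=s\mathbf a_2$ for $s\le1$, and the first three derivatives of $\Gamma$ are $O(1)$. We claim that
$$\|\Gamma(s')-\Gamma(s)\|=\Omega(\min\{1,s'-s\})\quad\text{for }s<s'.\tag{7}$$

- If $s<0$, then either $s'\le1$ and the curve is straight, or $\langle\Gamma(s),\Gamma(s')\rangle\le0$ and the distance is at least $1$.
- If $0\le s\le4$, the distance is at least $R(s')-R(s)\ge\min\{1,s'-s\}$.
- If $s>4$, the distance is at least $\|\gamma(s')-\gamma(s)\|$. For $s'-s\ge4$ we have $\langle\gamma(s),\gamma(s')\rangle\le4/100$. For $s'-s<4$ the node vectors involved are orthonormal, so up to isometry and an integer shift we are on one fixed compact arc. That arc is injective with nonzero velocity, because $\beta(s-t-1)/\beta(s-t)$ has positive derivative wherever both terms are positive. Compactness gives (7).

For a small constant $r_0\le1/10$, define the tube
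$$U=\{\Gamma(s)+r:\ s\in I,\ r\perp\Gamma'(s),\ \|r\|<2r_0\}.$$
By (7), $\|\Gamma'\|=\Omega(1)$, and two representations of a point $x\in U$ have parameters within $O(r_0)$ of each other. Between them, $s\mapsto\langle x-\Gamma(s),\Gamma'(s)\rangle$ is strictly decreasing, so the representation is unique. By the implicit function theorem, $U$ is open and
$$\nabla s=\frac{\Gamma'}{\|\Gamma'\|^2-\langle r,\Gamma''\rangle},\qquad\nabla\|r\|^2=2r.\tag{8}$$
Both gradients have derivatives of operator norm $O(1)$. We take $r_0$ small enough that $\langle\nabla s,\Gamma'\rangle\in[0.9,1.1]$.

**The valley.** Fix smooth functions with the following properties, and with derivatives bounded independently of $P$.

- The profile $\mu$ is nonincreasing, equals $1$ on $[0,r_0^2/2]$ and $0$ on $[r_0^2,\infty)$, and has $\mu'\le-1$ wherever $\mu\in[\frac14,\frac34]$.
- The depth $A$ is nondecreasing, vanishes for $s\le-1$, and has $A'\ge2s+1$ for $s\le1$. For $s\ge1$ it equals $17/r_0+2R(s)^2$.
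- The cutoff $\chi\ge0$ is supported in $[-1,1]$ and satisfies $\sum_{t\in\mathbb Z}\chi(s-t)=1$.

For $t=-1,\dots,P$, let $\phi_t(x)=\chi(s-t)A(s)\mu(\|r\|^2)$ on $U$, and $\phi_t=0$ elsewhere. Its support is a compact subset of $U$, so $\phi_t$ is smooth, with value, gradient and Hessian $O(1)$. Define
$$F_\omega(x)=\|x\|^2-\sum_{t=-1}^P\phi_t(x).$$

**Lemma 3.** *There is a constant $c_0>0$ such that $\|\nabla F_\omega(x)\|\le c_0$ implies $x\in U$. If in addition $|\langle\nabla F_\omega(x),\Gamma'(s)\rangle|\le c_0/P$, then $s\ge P$.*

*Proof.* Outside $U$ we have $\nabla F_\omega=2x$ and $\|x\|\ge2r_0$. Inside $U$ with $s<P$,
$$\nabla F_\omega=2x-A'\mu\nabla s-2A\mu'r .$$

If $s\le1$, this equals $(2s-A'\mu)\mathbf a_2+2(1-A\mu')r$. Either $\|r\|^2\ge r_0^2/2$ and the second part has norm at least $r_0$, or $\mu=1$ and the first coefficient is at most $-1$.

If $s>1$ and $\mu\in[\frac14,\frac34]$, then $\|r\|\ge r_0/2$ and $\|x\|\le8$. The component of the gradient along $r$ is at least $-16+17=1$.

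In the remaining case, $\langle\nabla F_\omega,\Gamma'\rangle=2RR'(1-2\mu\langle\nabla s,\Gamma'\rangle)$, which has absolute value at least $0.7/P$. ∎

**Windows.** For $3\le t\le P$, call $W=(a_{t-2},\dots,a_{t+2})$ a *window* of $\omega$. Let $\mathcal W(\omega)$ be the set of these windows. For $|s-t|\le1$, both $\Gamma(s)$ and $\Gamma'(s)$ lie in the span of the node vectors of $W$ and depend only on $W$. So $\phi_t$ depends only on $W$, and we write it as $\phi_W$. The pieces with $t\le2$ involve only $a_2,a_3,a_4$, which are the same for all strings. Hence
$$F_\omega=F_0-\sum_{W\in\mathcal W(\omega)}\phi_W,$$
where $F_0$ does not depend on $\omega$.

Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Let $\Pi_W$ be the orthogonal projection onto the span of the node vectors of $W$, and set
$$\Phi_W(x)=\theta\big(\|\Pi_Wx\|^2-3\|x-\Pi_Wx\|^2\big).$$
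On the part of the tube with $|s-t|\le1$ we have $\|\Pi_Wx\|\ge1.8$ and $\|x-\Pi_Wx\|\le0.2$. So $\Phi_W=1$ there, and in particular on the support of $\phi_W$.

On the support of $\Phi_W$ we have $\|\Pi_Wx\|^2>\frac34\|x\|^2$. If $W$ and $W'$ share no node, then $\|\Pi_W+\Pi_{W'}\|\le1.05$, so $\Phi_W$ and $\Phi_{W'}$ have disjoint supports. Among the windows of all strings, each shares a node with $O(1)$ others. We can therefore color all windows with $q=O(1)$ colors so that the functions $\Phi_W$ of each color have disjoint supports.

**Distributing the valley.** For every window $W$, Alice holds $S_W\subseteq[N]$ and Bob holds $S'_W\subseteq[N]$, with $|S_W\cap S'_W|\le1$. Put
$$c_{W,j}=2\cdot\mathbf 1[j\in S_W]+2\cdot\mathbf 1[j\in S'_W]-3.$$
This equals $1$ at a common element and is negative elsewhere. Let $y\in\mathbb R^{qN}$ consist of one block for each color, and let $y_W\in\mathbb R^N$ be the block of the color of $W$. With $\sigma=c_1/P$ for a small constant $c_1$, define
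$$g(x,y)=F_0(x)+\frac\sigma2\|y\|^2-\sum_W\sum_{j=1}^Nc_{W,j}\big[\phi_W(x)\theta(y_{W,j})+\sigma\Phi_W(x)y_{W,j}\big].\tag{9}$$
Set $B=9\sqrt{500(5q+3)}+q$ and $\mathcal D=\{(x,y):y\ge0,\ \|x\|_1+\|y\|_1\le B\}$.

**Lemma 4.** *Suppose that the windows whose sets intersect are exactly those in $\mathcal W(\omega)$. If $(x,y)\in\mathcal D$ has FW gap at most $\sigma/10$ for $g$ over $\mathcal D$, then every node $a$ maximizing $\langle x,\mathbf a\rangle$ is a final node of $\omega$.*

*Proof.* Call $W$ *active* if $\Phi_W(x)>0$. Each color has at most one active window, and inactive windows contribute nothing to $\nabla g$. For each active $W$ with a common element $j$, put $y^\circ_{W,j}=\Phi_W(x)$. Let all other entries of $y^\circ$ be zero. Every entry $k$ of $y$ satisfies
$$\frac{\partial g}{\partial y_k}\,(y_k-y_k^\circ)\ge\sigma(y_k-y_k^\circ)^2.\tag{10}$$
Indeed, where $y_k^\circ=0$ the derivative is at least $\sigma y_k$. At the other entries it is $\sigma(y_k-\Phi_W)-\phi_W\theta'(y_k)$, and the last term is nonzero only if $y_k<1=\Phi_W$.

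First test the gap against the point obtained by zeroing the entries with $y_k^\circ=0$. By (10), these entries are all below $1/3$. So $\zeta_W=\sum_jc_{W,j}\theta(y_{W,j})$ lies in $[0,1]$ for every active $W$, and
$$\nabla_xg=\nabla F_0-\sum_{W\text{ active}}\zeta_W\nabla\phi_W-\sigma\sum_{W\text{ active}}\langle c_W,y_W\rangle\nabla\Phi_W.\tag{11}$$
The last term has norm $O(\sigma)\|x\|$. If $\|x\|\ge8$, all the pieces $\phi$ vanish near $x$ and $\langle\nabla_xg,x\rangle\ge\|x\|^2$. Testing against $(0,y)$ rules this out, so $\|x\|<8$.

Let $\mathcal A$ be the union of the supports of $\mathbf a_2,\mathbf a_3,\mathbf a_4$ and of the node vectors of the active windows. Then $|\mathcal A|\le500(5q+3)$. Take $i\notin\mathcal A$. By (8), the $i$-th derivative of each piece $\phi$ appearing in (11), including those in $F_0$, is a bounded nonpositive multiple of $x_i$. The last term of (11) contributes $O(\sigma)|x_i|$. Hence $x_i\,\partial g/\partial x_i\ge x_i^2$.

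Let $x_{\mathcal A}$ be $x$ with the coordinates outside $\mathcal A$ set to zero. By the choice of $B$, the point $(x_{\mathcal A}+\xi,y^\circ)$ lies in $\mathcal D$ for every unit vector $\xi$ supported on $\mathcal A$. Testing against these points gives
$$\sigma\|y-y^\circ\|^2+\|x-x_{\mathcal A}\|^2+\|(\nabla_xg)_{\mathcal A}\|\le\sigma/10.$$
In particular $\|y-y^\circ\|<1/3$. Whenever $\nabla\phi_W(x)\ne0$ we have $\Phi_W(x)=1$, and therefore $\zeta_W=\mathbf 1[W\in\mathcal W(\omega)]$ exactly. So (11) reads $\nabla_xg=\nabla F_\omega(x)+O(\sigma)$. It follows that
$$\|(\nabla F_\omega)_{\mathcal A}\|=O(\sigma),\qquad\|\nabla F_\omega\|=O(\sigma+\|x-x_{\mathcal A}\|)=O(\sqrt\sigma).$$

By Lemma 3, $x\in U$. Suppose $s<P$. Then $\Gamma'(s)$ is supported on $\mathcal A$: for $s<3$ it involves only $a_2,a_3,a_4$, and for $s\ge3$ the window of $\omega$ centered at $\lfloor s\rfloor$ is active. Thus $|\langle\nabla F_\omega,\Gamma'\rangle|=O(\sigma)$, which contradicts Lemma 3 when $c_1$ is small.

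Hence $s\ge P$, and $\Gamma(s)$ is a nonnegative combination of at most four orthonormal final node vectors, with norm between $5$ and $7$. Some final node has $\langle x,\mathbf a\rangle\ge2.5-0.2$. Every node that is not final for $\omega$ has $\langle x,\mathbf a\rangle\le0.14+0.2$. ∎

## Appendix F. Proof of Theorem 3

We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Two parties hold subsets of an $m$-element universe that have at most one common element. Deciding with error at most $1/3$ whether the subsets intersect requires $\Omega(m)$ bits, even with shared randomness.

**Passing to the $\ell_1$ ball.** Suppose $d\ge2d_0+qN$. Write $z\in\mathbb R^d$ as $(z^+,z^-,z',z'')$, with $z^\pm\in\mathbb R^{d_0}$ and $z'\in\mathbb R^{qN}$. The map $\pi(z)=(B(z^+-z^-),Bz')$ sends the probability simplex onto $\mathcal D$.

Let $g_A$ be (9) with $c_{W,j}$ replaced by $4\cdot\mathbf 1[j\in S_W]-3$, and define $g_B$ likewise from $S'_W$. Then $g=(g_A+g_B)/2$, Alice knows $g_A$, and Bob knows $g_B$.

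A point of $\pi(\mathcal K)$ lies in the supports of at most $q$ of the $\Phi_W$, and at most $3B$ entries of $y$ reach $1/3$. So on $\pi(\mathcal K)$ the values, partial derivatives and Hessian entries of $g_A$ and $g_B$ are $O(1)$. Their Hessians have operator norm $O(1+\sigma\sqrt N)$, where the second term comes from the mixed blocks $\sigma\nabla\Phi_Wc_W^\top$.

Let $\tilde g(z)=g(\pi z)-C_1\sum_iz_i$, with a constant $C_1$ so large that all partial derivatives are at most $-1$ on $\mathcal K$. Define $\tilde g_A$ and $\tilde g_B$ in the same way. Give $\lfloor M/2\rfloor$ workers a multiple of $\tilde g_A$ and the others a multiple of $\tilde g_B$, so that $f=\tilde g/C_2$. For a large constant $C_2$, Assumption 1 holds, and Assumption 2 holds whenever $N\le L^2/\sigma^2$.

Suppose $\mathcal G(z)\le\epsilon$. Choose $\tilde z$ in the simplex with $\tilde z\ge z$ coordinatewise, by a fixed rule. The bound on the partial derivatives gives $\|\tilde z-z\|_1\le C_2\epsilon$. Slopes are $3$-Lipschitz, so $\mathcal G(\tilde z)=O(\epsilon)$. The added linear term is constant on the simplex, so $\pi\tilde z$ has gap $O(\epsilon)$ for $g$ over $\mathcal D$.

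Take $P=\lfloor c_2/\epsilon\rfloor$, with $c_2$ so small that this gap is at most $\sigma/10$ and $2d_0\le d/2$. Take $\epsilon_0$ small enough that $P$ is sufficiently large. Let $N$ be the largest multiple of $3$ not exceeding $\min\{d/(2q),L^2/\sigma^2\}$, so that $N=\Theta(\min\{d,L^2/\epsilon^2\})$.

Alice and Bob can simulate any optimization protocol on these functions, with Alice also playing the master. From its output Alice decodes a node by the rule in Lemma 4. If the intersecting windows are exactly $\mathcal W(\omega)$, the decoded node is final for $\omega$ with probability at least $2/3$.

**The reduction.** Consider a disjointness instance on the universe $\{5,\dots,P-1\}\times[N/3]$. View it as one pair of subsets of $[N/3]$ for each $i\in\{5,\dots,P-1\}$. Alice pads each of her sets to size $N/3$ using the second third of $[N]$, and Bob does the same using the last third.

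With shared randomness they draw a uniform string $\omega$. For each $i$ they also draw a string $\omega^i$ that agrees with $\omega$ before position $i$, differs at position $i$, and has fresh uniform bits afterward. Let $\mathcal E$ be the event that any two of these strings have different nodes in every layer from their first difference onward. For a given pair and such a layer, the node either contains the first differing bit, or consists of $\kappa$ bits that are independent in the two strings. So $\Pr[\mathcal E]\ge1-P^32^{-\kappa}\ge0.999$.

If $\mathcal E$ fails, they reject. On $\mathcal E$, the sets $\mathcal B_i=\mathcal W(\omega^i)\setminus\mathcal W(\omega)$ are pairwise disjoint. Indeed, a window in $\mathcal B_i$ contains a node of $\omega^i$ in a layer at least $i$, so it is not a window of $\omega^{i'}$ for any $i'>i$. Also, no $\omega^i$ shares a final node with $\omega$.

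They assign a pair of $(N/3)$-element sets to every window:

- windows in $\mathcal W(\omega)$ get a fixed pair with one common element;
- windows in $\mathcal B_i$ get the $i$-th padded pair;
- all other windows get a fixed disjoint pair.

For each window separately, they apply a fresh shared uniform permutation of $[N]$ to both sets. Given the strings, the pairs are now independent, and each is uniform subject to its intersection size. They run the protocol and accept if the decoded node is final for $\omega$.

If the original sets are disjoint, the intersecting windows are $\mathcal W(\omega)$. They accept with probability at least $0.999\cdot\frac23>0.66$.

Now suppose that the $i$-th pair intersects. Consider an ideal experiment in which, whether or not $\mathcal E$ holds, the pairs are independent and uniform subject to intersecting exactly on $\mathcal W(\omega)\cup\mathcal W(\omega^i)$. On $\mathcal E$ it has the same law as the real experiment. The pair $(\omega,\omega^i)$ is exchangeable, and the ideal inputs depend on it symmetrically. So in the ideal experiment, the decoded node is final for $\omega$ but not for $\omega^i$ with probability at most $1/2$. Acceptance requires both $\mathcal E$ and this event. Hence they accept with probability at most $1/2$.

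A constant number of repetitions decides disjointness. The protocol therefore sends
$$\Omega(PN)=\Omega(\min\{d/\epsilon,\ L^2/\epsilon^3\})$$
bits.

**The term $d$.** Given $S,S'\subseteq[d]$, let $f(x)=-\frac14\langle\mathbf 1_S+\mathbf 1_{S'},x\rangle$, divided between the two groups of workers as before. Both assumptions hold. If $S\cap S'=\{j\}$, then $\mathcal G(x)\ge\frac14(1-x_j)$, so $j$ is the largest coordinate of any valid output. Alice and Bob can check this candidate with $O(\log d)$ further bits. The protocol must therefore send $\Omega(d)$ bits. ∎
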